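# Linearly many power-law regimes on the interior penalty path of a linear double obstacle problem with a positive definite M-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how often the order of the interior penalty solution of an $n$-dimensional linear double obstacle problem can change as the penalty parameter $\mu$ runs through $(0,\infty)$. Suppose that the system matrix is a positive definite M-matrix, not necessarily symmetric. We prove that $(0,\infty)$ splits into at most $34n$ intervals on each of which every component of the solution is proportional to $1$, $\sqrt\mu$ or $\mu$, up to a factor polynomial in $n$. Away from the endpoints, its logarithmic slope approaches $0$, $1/2$ or $1$ geometrically. These estimates do not depend on the entries of the matrix, the load or the obstacles, and the linear count is optimal in order. They yield a Newton continuation method which, in exact arithmetic, reduces $\mu$ by a factor $e^L$ with $\mathcal O(n^{3/2}\log 2n+n\log(2+L))$ linear solves. Without positive definiteness, exponentially many intervals can be necessary, even for a triangular, strictly diagonally dominant M-matrix. An explicit row scaling restores the linear bound for every nonsingular M-matrix.

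*Keywords:* Double obstacle problem, interior penalty method, central path, M-matrix, order of convergence, straight line complexity.

## 1. Introduction

Discretizing a linear differential double obstacle problem, and translating the upper obstacle to zero, leads to the following problem. Let $f(x)=Ax-q$ with $A\in\mathbb R^{n\times n}$, let $b<0$ be the lower obstacle, and put

$$z=\begin{pmatrix}x\\ y\end{pmatrix},\qquad w(z)=\begin{pmatrix}f(x)+y\\ b-x\end{pmatrix}.$$

**Problem 1.1.** *Find $z^*\in\mathbb R^{2n}$ such that $z^*\le0$, $w(z^*)\le0$ and $(z^*)^\top w(z^*)=0$.*

Wang [15] approximates $z^*$ by the negative solution $z_\mu$ of

$$W_\mu(z):=w(z)-\mu./z=0,\tag{1}$$

where $./$, and later $.*$, act componentwise. For strongly monotone $f$, possibly nonlinear, he proves an $\mathcal O(\sqrt\mu)$ error estimate. He then halves $\mu$ repeatedly and plots the errors on logarithmic axes. The observed order changes along the way, in a manner that depends on $n$.

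This suggests a question about the whole path: *how many times can the order change?* We ask it for all components at once. Define the local orders

$$\rho_k(\mu)=\frac{d\log|z_{\mu,k}|}{d\log\mu},\qquad k=1,\dots,2n.$$

If $z_k^*=0$, then $\rho_k$ is the observed order of convergence of the $k$th component. For $K\ge1$, let $\mathcal N(K)$ be the least number of intervals covering $(0,\infty)$ such that, on each interval, every $|z_{\mu,k}|$ is within a factor $K$ of some power function $c\mu^p$. Thus $\mathcal N(K)$ counts the straight pieces of the log–log plot of the path.

Two structural properties appear in [15]. Strong monotonicity is used for convergence, while the M-matrix property serves only for solving the Newton systems. We show that together they control the entire path. If $A$ is a positive definite M-matrix, then

$$\mathcal N\big((2n)^\kappa\big)\le34n$$

for an absolute constant $\kappa$. Moreover, on each interval the local orders approach fixed values in $\{0,\frac12,1\}$ away from the endpoints (Theorem 3.4). For M-matrices that are not positive definite, $\mathcal N(K)$ can be exponential in $n$, for any prescribed $K$ (Theorem 5.2). All our results concern affine $f$.

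The three orders are classical in the limit $\mu\to0$. The path of a monotone linear complementarity problem is analytic in $\sqrt\mu$ at zero [12], and its components can be classified once $\mu$ is below a data-dependent threshold [7]. These results describe only the last interval.

A global theory exists for linear programming. Vavasis and Ye [13] divide the central path into $\mathcal O(n^2)$ straight and curved parts, the lengths of the latter depending on a condition number of the constraint matrix. Monteiro and Tsuchiya [11] obtain an iteration bound involving such a condition number and $\log L$. Allamigeon, Benchimol, Gaubert and Joswig [1] construct paths with exponentially many pieces. Straight line complexity is developed in [2]. It is polynomial for programs with two nonzeros per row or column [6], and can be exponential for Markov decision processes [10]. The upper bounds in this theory do not cover Problem 1.1, which need not be an optimization problem and has regimes of order $1/2$.

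For monotone linear complementarity problems, the standard path-following bound is $\mathcal O(\sqrt n\,L)$ [8]. Vladu [14] improves $\sqrt n$ to essentially $n^{1/3}$ for symmetric M-matrices with one-sided bounds, and recent bounds for non-monotone problems are given in [9]. All of these grow linearly with $L$. Problem 1.1 with an M-matrix can also be solved by policy iteration with $\mathcal O(n^2)$ linear systems [5], but this gives no information about the path. We know of no earlier polynomial, data-independent bound on the number of its regimes, even for symmetric $A$.

Section 2 associates a hierarchy of clusters with $A$. Section 3 uses it to determine the orders along the path. Section 4 analyzes a Newton continuation method, and Section 5 gives the lower bounds.

## 2. The penalty equation and the clusters of $A$

Unless stated otherwise, we make the following assumptions in Sections 2–4.

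**A1.** $v^\top Av>0$ for all $v\neq0$.

**A2.** $A_{ij}\le0$ for $i\ne j$.

Under A1, equation (1) has a unique negative solution for each $\mu>0$ [15, Theorem 2.3]. It is smooth in $\mu$ by the implicit function theorem.

We write $X\lesssim Y$ if $X\le(2n)^\kappa Y$ for some absolute constant $\kappa$. A scalar or vector whose maximum norm is $\lesssim\eta$ is denoted by $\mathcal O_n(\eta)$. Constants in the plain symbol $\mathcal O$ are absolute from now on. The vector of ones is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of $S\subseteq V:=\{1,\dots,n\}$.

Index the constraints by $a=(i,\sigma)$, where $i\in V$ and $\sigma=\pm1$, and introduce the gaps

$$g_{i,+}(x)=x_i-b_i,\qquad g_{i,-}(x)=-x_i .$$

Write $g_a=g_a(x_\mu)$ and $g_a^*=g_a(x^*)$. Eliminating $y$ from (1) and from Problem 1.1 gives

$$f_i(x_\mu)=\sum_\sigma\frac{\sigma\mu}{g_{i,\sigma}},\qquad f_i(x^*)=\sum_\sigma\sigma\lambda_{i,\sigma},\tag{2}$$

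where $g_a>0$, $g_a^*\ge0$, $\lambda_a\ge0$ and $\lambda_ag_a^*=0$. Since

$$|x_{\mu,i}|=g_{i,-},\qquad |y_{\mu,i}|=\mu/g_{i,+},\tag{3}$$

it suffices to study the gaps. We first normalize the matrix.

**Lemma 2.1.** *There is a vector $\omega>0$ with $A\omega=1./\omega$.*

*Proof.* Take $q=0$, $\mu=1$ and $b=-T\mathbf 1$. By (2), $\omega_T=-x_\mu$ satisfies
$$A\omega_T=1./\omega_T-1./(T\mathbf 1-\omega_T).$$
Hence $\omega_T^\top A\omega_T\le n$, so $\omega_T$ is bounded as $T\to\infty$. The equation then bounds $1./\omega_T$. Any limit point has the required property. □

Let $\Omega=\operatorname{diag}(\omega)$. Substituting $x=\Omega x'$ and multiplying (2) by $\Omega$ replaces $A$ by $\Omega A\Omega$. This preserves A1 and A2 and multiplies each gap by a constant. Until the end of the proof of Theorem 3.4, we may therefore assume that

$$A\mathbf 1=\mathbf 1.\tag{4}$$

For $i\ne j$, put $c_{ij}=-A_{ij}-A_{ji}\ge0$ and $\ell_{ij}=\max\{1,c_{ij}\}^{-1/2}$. Let $d_{ij}$ be the minimum, over paths from $i$ to $j$ in the complete graph on $V$, of the largest length $\ell$ on the path. Set $d_{ii}=0$. Then $d\le1$ is an ultrametric:
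$$d_{ij}\le\max\{d_{ik},d_{kj}\}.$$
This is the bottleneck construction familiar from maximum spanning tree preconditioners [4].

We call the closed balls of $d$ *clusters*. They include $V$ and the singletons. Any two are nested or disjoint, so there are at most $2n-1$ of them. Let $\delta_C$ be the diameter of a cluster $C$. Let $\Delta_C$ be the diameter of its parent, the smallest strictly larger cluster, with $\Delta_V=1$. Then $\delta_C\le\Delta_C\le1$, and $d_{ij}\ge\Delta_C$ whenever $i\in C$ and $j\notin C$. Define the norm

$$N(v)=\max\Big\{\|v\|_\infty,\ \max_{i\ne j}\frac{|v_i-v_j|}{d_{ij}}\Big\}.$$

The next lemma shows that this norm also controls the skew-symmetric part of $A$.

**Lemma 2.2.** *Under A1, A2 and (4), all $u,v\in\mathbb R^n$ satisfy*

$$N(v)^2\lesssim\|v\|_\infty^2+v^\top Av,\tag{5}$$

$$|u^\top Av|\lesssim N(u)N(v).\tag{6}$$

*Proof.* Put $h=\frac12(A+A^\top)\mathbf 1$ and $\mathcal E(v)=\frac12\sum_{i<j}c_{ij}(v_i-v_j)^2$. Then $h^\top\mathbf 1=n$ and

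$$v^\top Av=\mathcal E(v)+\sum_ih_iv_i^2.\tag{7}$$

The entries of $h$ may be large and of either sign. If $\|v\|_\infty\le\frac12$, apply A1 and (7) to the vectors with entries $\sqrt{1\pm v_i}$. This gives $|h^\top v|\le n+\frac12\mathcal E(v)$. Applying this estimate to a general $v\neq0$ divided by $2\|v\|_\infty+\sqrt{\mathcal E(v)/(2n)}$, we obtain

$$|h^\top v|\le2n\|v\|_\infty+\sqrt{2n\mathcal E(v)}.\tag{8}$$

Since $\mathcal E(v.*v)\le4\|v\|_\infty^2\mathcal E(v)$, (7) and (8) imply

$$\mathcal E(v)\le v^\top Av+2n\|v\|_\infty^2+\|v\|_\infty\sqrt{8n\mathcal E(v)}.$$

Thus $\mathcal E(v)\le2v^\top Av+12n\|v\|_\infty^2$. We also have
$$|v_i-v_j|\le\ell_{ij}\max\big\{2\|v\|_\infty,\sqrt{2\mathcal E(v)}\big\}.$$
Summing along a simple path that attains $d_{ij}$ proves (5).

To prove (6), fix a node $i_C$ in each cluster $C$, and denote the parent of $C$ by $C'$. Telescoping gives

$$v=v_{i_V}\mathbf 1_V+\sum_{C\ne V}(v_{i_C}-v_{i_{C'}})\mathbf 1_C .$$

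The coefficient of $\mathbf 1_C$ has modulus at most $\Delta_CN(v)$. It therefore suffices to show that

$$|\mathbf 1_D^\top A\mathbf 1_C|\lesssim(\Delta_C\Delta_D)^{-1}\tag{9}$$

for all clusters $C$ and $D$.

Let $c(S)=\sum_{i\in S,\,j\notin S}c_{ij}$. Then $c(V\setminus C)=c(C)\le n^2\Delta_C^{-2}$. For disjoint sets $S$ and $S'$, A2 gives

$$|\mathbf 1_S^\top A\mathbf 1_{S'}|\le\min\{c(S),c(S')\}\le\sqrt{c(S)c(S')}.$$

This proves (9) for disjoint clusters. If $D\subseteq C$, it follows in the same way from
$$\mathbf 1_D^\top A\mathbf 1_C=|D|-\mathbf 1_D^\top A\mathbf 1_{V\setminus C}.$$
If $C\subseteq D$, use

$$\mathbf 1_D^\top A\mathbf 1_C=2h^\top\mathbf 1_C-|C|-\mathbf 1_{V\setminus D}^\top A\mathbf 1_C$$

and the bound $|h^\top\mathbf 1_C|\le2n+\sqrt{n\,c(C)}\lesssim\Delta_C^{-1}$ from (8). Since $\Delta_C,\Delta_D\le1$, (9) holds in every case. □

## 3. Orders along the path

Put $t=\sqrt\mu$. With the convention $t/0=\infty$, define

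$$r_{j,\sigma}=\min\Big\{1,\frac t{\lambda_{j,\sigma}},\frac{g^*_{j,-\sigma}}t\Big\},\qquad R_{i,\sigma}=\min_j\max\{d_{ij},r_{j,\sigma}\},\qquad m_a=\max\Big\{\frac{g_a^*}t,R_a\Big\}.$$

Here $tr_{j,\sigma}$ is a bound on the movement of node $j$ in direction $\sigma$. The quantity $R_{i,\sigma}$ also accounts for the nodes to which $i$ is tied. These functions determine the gaps up to a polynomial factor. For the lower estimate, we adapt the comparison between the central path and the max central path in [2].

**Lemma 3.1.** *Let $e(t)=(x_\mu-x^*)/t$. For all $t>0$ and all $a$,*

$$N(e(t))\lesssim1,\qquad tm_a\lesssim g_a\lesssim tm_a.\tag{10}$$

*Proof.* If $e\neq0$, choose $(i,\sigma)$ with $\sigma e_i=\|e\|_\infty$. Then $g_{i,\sigma}\ge t\|e\|_\infty$. Also $g^*_{i,-\sigma}>0$, so $\lambda_{i,-\sigma}=0$. By A2, (4) and (2),

$$t\|e\|_\infty\le t\sigma(Ae)_i\le\frac{t^2}{g_{i,\sigma}}\le\frac t{\|e\|_\infty}.$$

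Thus $\|e\|_\infty\le1$. Next, (2) gives

$$\mu\,e^\top Ae=\sum_a(g_a-g_a^*)\Big(\frac\mu{g_a}-\lambda_a\Big)\le2n\mu-\sum_a\lambda_ag_a .$$

Hence $e^\top Ae\le2n$ and $\lambda_ag_a\le2n\mu$. By (5), $N(e)\lesssim1$.

We have $\sigma e_j\le1$, $\ t\sigma e_j\le g_{j,\sigma}\le2n\mu/\lambda_{j,\sigma}$ and $t\sigma e_j\le g^*_{j,-\sigma}$. Therefore $\sigma e_j\le2nr_{j,\sigma}$, and
$$\sigma e_i\le2nr_{j,\sigma}+d_{ij}N(e)\qquad\text{for every }j.$$
It follows that $\sigma e_i\lesssim R_{i,\sigma}$. As $g_{i,\sigma}=g^*_{i,\sigma}+t\sigma e_i$, this proves $g_a\lesssim tm_a$.

For the other estimate, fix $\sigma$ and put $v_i=\sigma R_{i,\sigma}$ and $x'=x^*+tv$. The ultrametric inequality gives $R_{i,\sigma}\le\max\{d_{ik},R_{k,\sigma}\}$, so $N(v)\le1$. Since $0\le R_{i,\sigma}\le r_{i,\sigma}$, the point $x'$ lies in $[b,0]$ and $tv^\top f(x^*)\le n\mu$. Using $e^\top Ae\ge0$ and $e^\top f(x^*)\ge0$, we find

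$$\mu\sum_a\Big(\frac{g_a(x')}{g_a}-1\Big)=t(v-e)^\top\big(tAe+f(x^*)\big)\le\mu\,v^\top Ae+n\mu .$$

By (6), $\sum_ag_a(x')/g_a\lesssim1$. All terms are nonnegative, and $g_{i,\sigma}(x')\ge tm_{i,\sigma}$. This completes the proof. □

We next show that the functions $m_a$ have only $\mathcal O(n)$ corners altogether. Define

$$r_{C,\sigma}=\min_{j\in C}r_{j,\sigma},\qquad r_C=\max_\sigma r_{C,\sigma},\qquad R_i=\max_\sigma R_{i,\sigma}.$$

Then

$$R_{i,\sigma}=\min_{C\ni i}\max\{\delta_C,r_{C,\sigma}\},\qquad R_i=\min_{C\ni i}\max\{\delta_C,r_C\}.\tag{11}$$

For the first identity, associate with $j$ the ball of radius $d_{ij}$ about $i$. For the second, take the larger of the two clusters that attain the first minimum for $\sigma=\pm1$.

Since $b<0$, we have $r_{\{i\}}>0$. Also $g^*_{i,\sigma}/t\ge r_{i,-\sigma}\ge R_{i,-\sigma}$. Consequently,

$$0<R_i\le\min\{1,m_{i,+},m_{i,-}\}.\tag{12}$$

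**Lemma 3.2.** *One can remove fewer than $34n$ points from $(0,\infty)$ so that the following hold on each remaining interval $I$.*

1. *Each $m_a$ is a positive multiple of $t^{\theta_a}$, and each $R_i$ is a positive multiple of $t^{\gamma_i}$, where $\theta_a,\gamma_i\in\{-1,0,1\}$.*
2. *The nodes with $\gamma_i\neq0$ form a disjoint union of clusters, called rigid. Each rigid cluster $C$ satisfies $\delta_C<r_C<\Delta_C$ and $R_i=r_C$ for all $i\in C$, throughout $I$.*

*Proof.* For each cluster $C$, consider the seven functions

$$1,\quad\delta_C,\quad\Delta_C,\quad\frac t{\max_{j\in C}\lambda_{j,\pm}},\quad\frac{\min_{j\in C}g^*_{j,\pm}}t .$$

Ignore those that are identically zero or infinite. Remove each point at which two with different exponents agree. This removes at most $16$ points per cluster.

The function $tR_a(t)$ is continuous and nondecreasing. For each $a$, remove also the point $\sup\{t:tR_a(t)\le g_a^*\}$, if it is positive and finite. At most $16(2n-1)+2n<34n$ points have been removed in total.

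On a remaining interval $I$, all order relations among the seven functions of any one cluster are fixed. Along the increasing chain of clusters containing $i$, the diameter increases and $r_{C,\sigma}$ does not increase. Hence the first minimum in (11) is attained at the first cluster with $r_{C,\sigma}\le\Delta_C$. Such a cluster exists because $\Delta_V=1$, and it is the same throughout $I$. Thus $R_{i,\sigma}$ is zero or a single monomial on $I$. The order relation between $R_a$ and $g_a^*/t$ also selects one branch of $m_a$ throughout $I$. With (12), this proves the assertion about $m_a$.

Likewise, $R_i=\max\{\delta_C,r_C\}$, where $C$ is the first cluster containing $i$ with $r_C\le\Delta_C$. This function is constant unless $\delta_C<r_C<\Delta_C$. In that case $0<r_C<1$, so its exponent is $\pm1$. Every cluster $D\subsetneq C$ then satisfies
$$r_D\ge r_C>\delta_C\ge\Delta_D.$$
Hence $C$ is the first such cluster for each of its nodes. This proves the remaining assertions. □

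Lemmas 3.1 and 3.2 already bound the number of pieces. To determine the local orders, we need a stability estimate for the linearized equation. For fixed $t$, define $B\in\mathbb R^{2n\times n}$, $J$ and a norm by

$$(Bv)_{i,\sigma}=\frac{\sigma tv_i}{g_{i,\sigma}},\qquad J=A+B^\top B,\qquad\|v\|_t=\max\Big\{N(v),\max_i\frac{|v_i|}{R_i}\Big\}.$$

**Lemma 3.3.** *For all $v\in\mathbb R^n$,*

$$\|Bv\|_\infty\lesssim\|v\|_t\lesssim N(v)+\|Bv\|_\infty,\tag{13}$$

$$\|v\|_t\lesssim\max_{\|u\|_t\le1}|u^\top Jv|.\tag{14}$$

*Proof.* The first inequality follows from (10) and (12).

For the second, we need only consider nodes with $R_i<1$. Let $C$ attain the second minimum in (11), and choose $j\in C$ with $r_{j,+}=r_{C,+}\le R_i<1$. Either $g^*_{j,-}/t\le R_i$, or $\lambda_{j,+}>0$ and hence $g^*_{j,+}=0$. Since $R_j\le R_i$ by (11), we have $m_{j,\sigma}\le R_i$ for at least one $\sigma$. Therefore

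$$|v_i|\le\delta_CN(v)+|v_j|\lesssim R_i\big(N(v)+\|Bv\|_\infty\big),$$

which proves (13).

By (5) and (13),

$$\|u\|_t^2\lesssim\|u\|_\infty^2+u^\top Ju\qquad\text{for all }u.\tag{15}$$

Denote the maximum in (14) by $F$. The matrix $B^\top B$ is diagonal, so $J$ satisfies A2 and $J\mathbf 1\ge\mathbf 1$. Thus $J^{-1}\ge0$ and $J^{-1}\mathbf 1\le\mathbf 1$.

Let $u^\top$ be the $i$th row of $J^{-1}$. Then $\|u\|_\infty\le1$ and $u^\top Ju=u_i\le1$. By (15), $\|u\|_t\lesssim1$, and so $|v_i|=|u^\top Jv|\lesssim F$. Applying (15) to $v$ now gives $\|v\|_t^2\lesssim F^2+F\|v\|_t$, which implies (14). □

We can now prove the main result.

**Theorem 3.4.** *There is an absolute constant $\kappa$ with the following property. Let $f(x)=Ax-q$, where $A$ satisfies A1 and A2, and let $b<0$. Then $(0,\infty)$ can be divided into at most $34n$ intervals such that, for each interval with endpoints $0\le\mu_-<\mu_+\le\infty$, there are $p\in\{0,\frac12,1\}^{2n}$ and constants $c_k>0$ with*

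$$(2n)^{-\kappa}\le\frac{|z_{\mu,k}|}{c_k\mu^{p_k}}\le(2n)^\kappa,\tag{16}$$

$$|\rho_k(\mu)-p_k|\le(2n)^\kappa\max\Big\{\sqrt{\frac{\mu_-}\mu},\sqrt{\frac\mu{\mu_+}}\Big\}\tag{17}$$

*for all $k$ and all $\mu$ in the interval.*

*Proof.* Take an interval $I=(t_-,t_+)$ from Lemma 3.2 and put $\mu_\pm=t_\pm^2$. Assign the exponent $(1+\theta_{i,-})/2$ to $x_i$ and $(1-\theta_{i,+})/2$ to $y_i$. Then (16) follows from (3) and (10). Both assertions extend to positive finite endpoints by continuity, so it remains to prove (17) for $t\in I$.

Write $x(t)$ and $g_a(t)$ for the values at $\mu=t^2$, and let $\xi=x'(t)$. Differentiating (2) gives

$$J\xi=2B^\top\mathbf 1,\qquad(B\xi)_a=\frac{d\log g_a}{d\log t}.\tag{18}$$

We construct an approximate solution of this system from a secant of the path. Fix $s\in(t_-,t)$ and put $\eta=\max\{s/t,\ t/t_+\}$. We repeatedly use the following observation: a nonnegative monomial with nonzero integer exponent which is at most $1$ on $I$ is at most $\eta$ at $t$.

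*Step 1: rescaling the rigid clusters.* Let $\Theta=\operatorname{diag}(\theta)$ and

$$\Gamma u=\sum_{C\text{ rigid}}\gamma_{i_C}u_{i_C}\mathbf 1_C .$$

We claim that

$$N(\Gamma u)\lesssim\eta\|u\|_t,\qquad\|B\Gamma u-\Theta Bu\|_\infty\lesssim\eta\|u\|_t.\tag{19}$$

For a rigid cluster, the observation gives $r_C/\Delta_C\le\eta$ and $\delta_C/r_C\le\eta$. The first estimate follows because $|u_{i_C}|\le r_C\|u\|_t$ and $N(\mathbf 1_C)\le1/\Delta_C$.

Next, $(\Gamma u)_i-\gamma_iu_i$ vanishes outside the rigid clusters. Inside a rigid cluster $C$, its modulus is at most $\delta_CN(u)\le\eta R_i\|u\|_t$. If $a=(i,\sigma)$ and $\theta_a\ne\gamma_i$, then (12) and the observation give $R_i/m_a\le\eta$. Hence, in all cases,

$$\frac{|(\Gamma u)_i-\theta_au_i|}{m_a}\le3\eta\|u\|_t .$$

Together with (10), this proves (19).

*Step 2: the secant.* Let $v=(x(t)-x(s))/t$. By (2),

$$Bv=\alpha,\quad Av=B^\top\beta,\qquad\text{where}\quad\alpha_a=1-\frac{g_a(s)}{g_a(t)},\quad\beta_a=1-\frac{s^2g_a(t)}{t^2g_a(s)}.$$

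By (10) and Lemma 3.2,
$$|1-\alpha_a|\lesssim(s/t)^{1+\theta_a},\qquad|1-\beta_a|\lesssim(s/t)^{1-\theta_a}.$$
Thus $\alpha,\beta=\mathcal O_n(1)$ and

$$\alpha+\Theta\alpha=\mathbf 1+\theta+\mathcal O_n(\eta),\qquad\beta-\Theta\beta=\mathbf 1-\theta+\mathcal O_n(\eta).\tag{20}$$

Since $v=e(t)-(s/t)e(s)$, we have $N(v)\lesssim1$. Then $\|v\|_t\lesssim1$ by (13).

*Step 3: the residual.* Set $\tilde\xi=v+\Gamma v$. By (19) and (20),

$$B\tilde\xi=\mathbf 1+\theta+\mathcal O_n(\eta).\tag{21}$$

Let $\|u\|_t\le1$. By (6) and (19), both $u^\top A\Gamma v$ and $(\Gamma u)^\top Av$ are $\mathcal O_n(\eta)$. Consequently,

$$\begin{aligned}u^\top A\tilde\xi&=(u-\Gamma u)^\top B^\top\beta+\mathcal O_n(\eta)\\&=(Bu)^\top(\beta-\Theta\beta)+\mathcal O_n(\eta)\\&=(Bu)^\top(\mathbf 1-\theta)+\mathcal O_n(\eta).\end{aligned}$$

Adding $(Bu)^\top B\tilde\xi$ and using (21) and (18), we obtain $u^\top J(\tilde\xi-\xi)=\mathcal O_n(\eta)$. Lemma 3.3 now gives

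$$B\xi=\mathbf 1+\theta+\mathcal O_n(\eta).$$

Let $s\downarrow t_-$. In view of (3) and (18), this is (17). □

The first consequence concerns repeated halving of the parameter, as in the experiments of [15].

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, let $\bar\mu>0$ and $0<\epsilon<1$. For all but $\mathcal O(n\log(2n/\epsilon))$ of the values $\mu=2^{-j}\bar\mu$, $j\in\mathbb Z$, every ratio $z_{\mu,k}/z_{\mu/2,k}$ is within a factor $2^\epsilon$ of $1$, $\sqrt2$ or $2$.*

*Proof.* Discard those $j$ for which $[\mu/2,\mu]$ comes within a factor $(2n)^{2\kappa}\epsilon^{-2}$ of a division point. For all other $j$, integrate (17) with respect to $\log\mu$. □

The second consequence uses the classical diagonal stability of M-matrices [3].

**Corollary 3.6.** *Let $A$ be any nonsingular M-matrix, not necessarily satisfying A1. Put $u=A^{-1}\mathbf 1$, $v=A^{-\top}\mathbf 1$ and $D=\operatorname{diag}(v./u)$. Replacing $f$ by $Df$ leaves $x^*$ unchanged, and Theorem 3.4 applies to the penalty path of the scaled problem.*

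*Proof.* We have $u,v>0$, so the scaling preserves the signs of the $f_i$, and hence $x^*$. The matrix $\operatorname{diag}(v)A\operatorname{diag}(u)$ satisfies A2 and has positive row and column sums. Its symmetric part is therefore positive definite. It is congruent to $DA$, which thus satisfies A1 and A2. □

## 4. A Newton continuation method

Theorem 3.4 suggests extrapolating each component by a power of $\mu$ and correcting with a Newton step for (1). This requires no knowledge of $x^*$ or of the clusters.

Let $M=\nabla w$, so that $v^\top Mv\ge0$ for all $v\in\mathbb R^{2n}$. For $z<0$, put $Z=\operatorname{diag}(z)$ and
$$G=(I_{2n}+\mu^{-1}ZMZ)^{-1}.$$
Then $\|G\|_2\le1$. Define

$$\pi(z,\mu)=-\mu^{-1}GZW_\mu(z),\qquad\hat\rho(z,\mu)=G\mathbf 1,\qquad E(z,\mu)=\|z_\mu./z-\mathbf 1\|_2 .$$

The Newton iterate for (1) is $z^+=z.*(\mathbf 1+\pi)$. Computing $\pi$ or $\hat\rho$ takes one linear solve with $\nabla W_\mu(z)$. Differentiating (1) shows that $\rho(\mu)=\hat\rho(z_\mu,\mu)$, so $\|\rho(\mu)\|_2\le\sqrt{2n}$. We need the following local estimates, which are of a standard type.

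**Lemma 4.1.** *Let $z<0$, $E=E(z,\mu)$ and $\pi=\pi(z,\mu)$.*

1. *If $E<1$, then $\|\pi\|_2\le E/(1-E)$.*
2. *If $\|\pi\|_2<1$, then $z^+<0$ and $E(z^+,\mu)\le\|\pi\|_2^2/(1-\|\pi\|_2^2)$.*
3. *If $E\le1/99$ and $\rho(\mu)\in[-0.1,1.1]^{2n}$, then $\|\hat\rho(z,\mu)-\rho(\mu)\|_2\le4E$.*

*Proof.* Products and quotients of vectors are componentwise in this proof. Write $z_\mu=z(\mathbf 1+\varepsilon)$. Since $w(z)=\mu/z_\mu-MZ\varepsilon$, we have
$$\pi=\varepsilon-G\frac{\varepsilon^2}{\mathbf 1+\varepsilon},$$
which proves Item 1.

The Newton equation gives $w(z^+)=\mu(\mathbf 1-\pi^2)/z^+$. Write $z_\mu=z^+(\mathbf 1+\varepsilon^+)$. Monotonicity of $w$ yields the middle inequality in

$$\frac{\|\varepsilon^+\|_2^2}{1+\|\varepsilon^+\|_2}\le\sum_k\frac{(\varepsilon_k^+)^2}{1+\varepsilon_k^+}\le\sum_k\pi_k^2\varepsilon_k^+\le\|\pi\|_2^2\|\varepsilon^+\|_2 .$$

This proves Item 2.

Finally, the derivative of (1) can be written as
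$$\mu^{-1}ZMZ\big((\mathbf 1+\varepsilon)\rho\big)=\frac{\mathbf 1-\rho}{\mathbf 1+\varepsilon}.$$
Hence
$$\hat\rho-\rho=\varepsilon\rho-G\Big(\varepsilon\rho-\frac{\varepsilon(\mathbf 1-\rho)}{\mathbf 1+\varepsilon}\Big),$$
and Item 3 follows. □

**Algorithm Continuation**

**Step 1.** Given a target $\mu_{\rm f}>0$, set
$$\mu=\mu_{\rm s}:=\max\{\mu_{\rm f},\,5\|b.*f(b/2)\|_2\},\qquad\tau=\tau_0:=\frac1{60\sqrt n}.$$
Let $z$ be the result of one Newton step for (1) from $x=b/2$, $y=2\mu./b$.

**Step 2.** If $\mu=\mu_{\rm f}$, stop. Otherwise round each entry of $\hat\rho(z,\mu)$ to a nearest element of $\{0,\frac12,1\}$, obtaining $p$.

**Step 3.** Put $\nu=\max\{\mu e^{-\tau},\mu_{\rm f}\}$ and $z_k'=z_k(\nu/\mu)^{p_k}$. Compute $\pi=\pi(z',\nu)$.

**Step 4.** If $\|\pi\|_2\le1/10$, accept the trial: set $z=z'.*(\mathbf 1+\pi)$ and $\mu=\nu$, and double $\tau$. Otherwise halve $\tau$. Return to Step 2.

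**Theorem 4.2.** *Under the assumptions of Theorem 3.4, let $L=\log(\mu_{\rm s}/\mu_{\rm f})$. In exact arithmetic, the algorithm stops after*

$$\mathcal O\big(n^{3/2}\log2n+n\log(2+L)\big)$$

*linear solves. Its output satisfies $E(z,\mu_{\rm f})\le1/99$, and further Newton steps converge quadratically to $z_{\mu_{\rm f}}$.*

*Proof.* At the starting point, the two blocks of $W_\mu$ are $f(b/2)$ and $0$, so $\|\pi\|_2\le1/10$. By Lemma 4.1, $E(z,\mu)\le1/99$ after Step 1 and after every acceptance. Quadratic convergence follows from Items 1 and 2.

A trial is accepted whenever

$$\int_\nu^\mu\|\rho(s)-p\|_2\,\frac{ds}s\le\frac1{20}.\tag{22}$$

Indeed, (22) gives $\|\log(z_\nu./z')\|_2\le\frac1{20}+\frac1{98}$. Hence $E(z',\nu)\le1/15$ and $\|\pi\|_2\le1/14$.

Since $\|\rho-p\|_2\le2\sqrt{2n}$, condition (22) always holds when $\tau=\tau_0$. Thus $\tau\ge\tau_0$ throughout, and there are no more rejections than acceptances. It remains to count acceptances.

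For an interval of Theorem 3.4, call $\{\mu>0:Q\mu_-\le\mu\le\mu_+/Q\}$ its *core*, where $Q=6400(2n)^{2\kappa+1}$. Let $p$ be the exponent vector of this interval. By (17), $\|\rho-p\|_\infty\le1/20$ on the core, and the integral in (22), taken over the whole core, is at most $1/20$. By Item 3 of Lemma 4.1, Step 2 finds this vector whenever $\mu$ is in the core. So every trial that starts and ends in the same core is accepted.

Every point outside the cores is within logarithmic distance $\log Q$ of one of fewer than $34n$ division points. Hence $\mathcal O(n\log Q/\tau_0)=\mathcal O(n^{3/2}\log2n)$ accepted steps start outside the cores.

Now fix a core. For $\mu$ in it, let
$$H=\log\mu-\log\max\{Q\mu_-,\mu_{\rm f}\}\le L.$$
Every accepted step starting in this core, except possibly the last, has length $\tau$ with $\tau_0\le\tau\le H$. These lengths double until the first rejection in the core. A rejection requires $\tau>H$, so afterwards $\tau>H/2$. This inequality persists while the iteration remains in the core. From then on, each of these accepted steps at least halves $H$.

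Thus $\mathcal O(\log(2+L/\tau_0))$ accepted steps start in each core. Summing over the cores proves the theorem. □

Since $\tau\ge\tau_0$, the algorithm also retains the classical bound $\mathcal O(1+\sqrt n\,L)$. By Corollary 3.6, two additional solves make it applicable to the row-scaled form of any problem with a nonsingular M-matrix.

## 5. Examples

We first show that the number of intervals in Theorem 3.4 has the right order.

**Proposition 5.1.** *For every $n$ and $K\ge1$, there is a problem with $A=I_n$ for which $\mathcal N(K)\ge n+1$.*

*Proof.* Take $b=-\mathbf 1$ and $q_i=\tau^i$, where $0<\tau<(16K^4)^{-2}$. By (2), $g=|x_{\mu,i}|$ satisfies $g<1/2$ and
$$g\Big(g+q_i+\frac\mu{1-g}\Big)=\mu.$$
For $\mu\le1$, it follows that $g$ lies between $\frac14\min\{\sqrt\mu,\mu/q_i\}$ and $\min\{\sqrt\mu,\mu/q_i\}$. Regarding $g$ as a function of $\mu$, we obtain

$$\frac{g(\tau^{2i})^2}{g(\tau^{2i-1})\,g(\tau^{2i+1})}\ge\frac1{16\sqrt\tau}>K^4 .$$

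For a power function this quotient equals $1$. Hence no admissible interval contains two of the points $\tau,\tau^3,\dots,\tau^{2n+1}$. □

We now drop A1. Nodes near opposite obstacles act on each other through reciprocals of sums. We use this to reproduce the folding by minima and maxima that underlies the linear programs of [1].

For $K\ge1$ and $\mu>0$, let

$$\mathcal V_K(\mu)=\{z<0:\ \mu/K\le z_kw_k(z)\le K\mu\ \text{ for all }k\}.$$

Put $\bar\mu(z)=z^\top w(z)/(2n)$. The *wide neighbourhood* $\mathcal V_K$ consists of the points with $\bar\mu(z)>0$ and $z\in\mathcal V_K(\bar\mu(z))$.

**Theorem 5.2.** *Let $m\ge1$, $n=5m+3$ and $K\ge1$. There is an instance of Problem 1.1 with $b=-\mathbf 1$ and a strictly complementary solution, whose matrix is a lower triangular, strictly row diagonally dominant M-matrix with at most three nonzeros per row, such that:*

1. *$\mathcal N(K)>2^{m-1}$.*
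2. *There are $0<\mu'<\mu''$ such that every continuous curve in $\mathcal V_K$ from $\bar\mu\ge\mu''$ to $\bar\mu\le\mu'$, made of polynomial arcs of degree at most $d$, has at least $2^m/d$ arcs.*

*Proof.* We first construct an ideal system

$$\phi_i\Big(\beta_i+\sum_{j<i}\omega_{ij}\phi_j\Big)=\mu,\qquad i=1,\dots,n.\tag{23}$$

Let $T>1$. The first three unknowns are $S=\mu$, $X_0=\mu$ and $Y_0=\mu/S$. For $k=1,\dots,m$, append the five unknowns

$$P_k=\frac\mu{X_{k-1}},\qquad Q_k=\frac\mu{Y_{k-1}},\qquad U_k=\frac\mu{X_{k-1}+Y_{k-1}},$$

$$X_k=\frac\mu{U_k},\qquad Y_k=\frac\mu{T^{-2^{m-k}}(P_k+Q_k)}.$$

This system has the form (23), with $\beta_i\in\{0,1\}$, $0\le\omega_{ij}\le1$ and at most two nonzero weights per row. Give the unknowns $X_k,Y_k$ the sign $\sigma_i=-1$, and all others the sign $+1$. Then $\omega_{ij}\ne0$ implies $\sigma_i=-\sigma_j$.

The quotients $\psi_k=X_k/Y_k$ satisfy

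$$\psi_0=\mu,\qquad\psi_k=T^{-2^{m-k}}\big(\psi_{k-1}+2+\psi_{k-1}^{-1}\big).$$

Take $\mu=\mu_j:=T^{2j-2^m}$, where $0\le j\le2^m$. By induction, $\log_T\psi_k\to2j_k-2^{m-k}$ as $T\to\infty$, where
$$j_0=j,\qquad j_k=|j_{k-1}-2^{m-k}|\in[0,2^{m-k}].$$
The parity of $j_k$ changes only at $k=m$. Hence $\log_T\psi_m\to(-1)^j$. Fix $T$ so large that

$$\psi_m(\mu_j)^{(-1)^j}>K^2(2K)^{2n},\qquad0\le j\le2^m.\tag{24}$$

We now realize (23) approximately by an obstacle problem. For $0<\epsilon<1/2$, put $s_i=\epsilon^{-2i}$ and define the lower triangular matrix $A$ by

$$A_{ii}=\epsilon s_i^2,\qquad A_{ij}=-\omega_{ij}s_is_j\quad(j<i).$$

Then $\sum_{j\ne i}|A_{ij}|\le2\epsilon A_{ii}$, so $A$ has the stated properties. Let $x^*$ be the vertex of $[-1,0]^n$ with $g_{i,\sigma_i}(x^*)=0$ for all $i$. Choose $q$ so that
$$f_i(x^*)=\sigma_is_i(\beta_i+\epsilon).$$
Then $x^*$ gives a strictly complementary solution. The path is uniquely defined, since (2) can be solved row by row and each row is a strictly monotone scalar equation.

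Let $z\in\mathcal V_K(\mu)$, where $\mu$ is one of the $\mu_j$. Put
$$\tilde\phi_i=s_ig_{i,\sigma_i}(x),\qquad F_i=\beta_i+\sum_{l<i}\omega_{il}\tilde\phi_l.$$
With $g=g_{i,\sigma_i}(x)\in(0,1)$, there are $\nu,\nu'\in[\mu/K,K\mu]$ such that

$$s_i\big(F_i+\epsilon+\epsilon\tilde\phi_i\big)=\sigma_if_i(x)=\frac\nu g-\frac{\nu'}{1-g}.$$

The left side is positive, so $1/(1-g)\le1+K^2$. Multiplying by $g$ gives

$$\tilde\phi_i(F_i+\zeta_i)=\nu,\qquad0\le\zeta_i\le\epsilon\Big(1+\frac{K\mu}{F_i}+2K^3\mu\Big).$$

We claim that, for sufficiently small $\epsilon$, each $\tilde\phi_i$ is within a factor $(2K)^i$ of $\phi_i$. Suppose this holds for the earlier indices. Then $F_i$ is within a factor $(2K)^{i-1}$ of $\mu/\phi_i$, a positive number independent of $\epsilon$. Thus $\zeta_i\le F_i$ for small $\epsilon$, uniformly in $z$. It follows that
$$\frac\mu{2KF_i}\le\tilde\phi_i\le\frac{K\mu}{F_i},$$
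which proves the claim. One $\epsilon$ works for all of the finitely many $i$ and $\mu_j$.

By (24), every $z\in\mathcal V_K(\mu_j)$ therefore satisfies

$$\frac{\epsilon^2|x_{n-1}|}{|x_n|}=\frac{\tilde\phi_{n-1}}{\tilde\phi_n}\ \begin{cases}>K^2,&j\text{ even},\\<K^{-2},&j\text{ odd}.\end{cases}\tag{25}$$

On an interval admissible for $\mathcal N(K)$, this quotient, evaluated on the path, is within a factor $K^2$ of a power function. Power functions are monotone, so the interval contains at most two of the $2^m+1$ points $\mu_j$. This proves Item 1.

For Item 2, take $\mu'=\mu_0$ and $\mu''=\mu_{2^m}$. The curve meets the levels $\bar\mu=\mu_j$ in succession. By (25), the linear function $x_n-\epsilon^2x_{n-1}$ changes sign at least $2^m$ times along it. Each change produces a distinct zero on an arc where this function is not identically zero. Such an arc has at most $d$ zeros. □

By Corollary 3.6, a row scaling turns this example into a problem with the same solution $x^*$ whose path satisfies Theorem 3.4. The exponential behaviour therefore comes from the weighting of the equations in (1).

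## 6. Conclusions

For linear double obstacle problems with a positive definite M-matrix, the interior penalty path consists of $\mathcal O(n)$ power-law regimes, whatever the data. The possible orders are $0$, $1/2$ and $1$. At any fixed tolerance, the transitions occupy $\mathcal O(n\log2n)$ halvings of the parameter in total. A Newton continuation method detects the regimes, and its cost depends only doubly logarithmically on the range of $\mu$. For general nonsingular M-matrices the number of regimes can be exponential, but an explicit row scaling restores the linear bound. Nonlinear mappings and the effect of rounding errors are not covered by this analysis.
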